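# A Short Regret Analysis for Contextual Online Pricing with (Biased) Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the instance-dependent regret bound of Zhang, Zhu and Xie for contextual pricing with biased offline data. The bound improves with the squared distance $\delta^2$ between the historical and the optimal pricing rule. The existing analysis shows by induction that optimistic prices stay away from the historical rule. We instead multiply the one-period regret by $\delta^2$, bound the product by a squared confidence width plus an offline error, and sum over time. This needs no induction, no concentration inequality for the contexts, and no lower bound on $\delta$. We also show that the original statement needs a correction: one confidence ball is wrongly centered, and the algorithm as printed can incur linear regret. With that ball centered at the offline estimate, we obtain every claimed rate, including the logarithmic factors.

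## 1 Introduction

A firm that learns to price online often holds a log of earlier prices and sales. Bu, Simchi-Levi and Xu [3] found that the value of this log obeys an *inverse-square law*: the farther the historical prices lie from the optimum, the smaller the regret. Zhang, Zhu and Xie [11] extended the law to contextual demand and to logs collected in a shifted market. Their main theorem [11, Theorem 1] bounds the regret of an optimistic algorithm called CO3.

The hard part of that theorem is its dependence on $\delta^2$. The proofs in [3, 11] follow the algorithm period by period and show that its prices keep a distance of order $\delta$ from the historical ones. We show that this separation is not needed.

### 1.1 Main contributions

**A short proof.** Let $\rho_t$ be the conditional mean squared pricing error in period $t$. Let $W_t$ be the width of the confidence set at the price charged, $w$ the radius of the pooled confidence ellipsoid, and $N$ the offline sample size. We prove

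$$
\delta^2\rho_t\;\lesssim\;\mathbb E_t[W_t^2]+w^2/N .
$$

This holds from the first period and for every value of $\delta$. The elliptical potential argument sums the right-hand side, which gives the inverse-square law in Theorem 1. Table 1 compares the two proofs.

| Task | Proof in [11] | This paper |
|---|---|---|
| Relate observed contexts to their distribution | Covering net and Freedman's inequality (Lemma 6) | One conditional expectation |
| Separate online from historical prices | Induction with four cases (Lemma 9), using Lemma 2 and an argument imported from [3] | Not needed |
| Sum over time | Separate regimes of $\delta$, dispersion, $N$ and $T$ | One determinant bound |
| Analyze the offline test | Four cases | Two implications |

*Table 1: The two proofs. Numbering refers to the July 2025 arXiv version of [11], which is the version discussed throughout.*

**A necessary correction.** CO3 uses a Euclidean ball centered at the pooled estimate. This ball can exclude the true parameter, and Proposition 1 shows that [11, Theorem 1] is then false. We keep the radius and move the center to the offline estimate. The simplification does not come from this change, since the center matters only when we check that the confidence sets contain the true parameter. We also cover the original center under an extra condition, which holds for all unbiased data.

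### 1.2 Related work

**Online learning with offline information.** Cheung and Lyu [4] combine online and pooled confidence bounds for multi-armed bandits with biased logs. Han et al. [6] and Zhou et al. [12] treat linear bandits, with bounds that depend on the spectrum of the offline Gram matrix rather than on a distance such as $\delta$. A confidence region around the offline estimate appears in [6, Proposition 1], and we claim no novelty for the repair itself.

We borrow two techniques from linear bandits. Summing squared widths comes from the gap-dependent analyses of [1, 5]. Bounding a determinant in the eigenbasis of the initial Gram matrix comes from spectral bandits [9], and related bounds are used for offline data in [6, 12].

**Online pricing.** Without offline data, the minimax regret under linear demand is of order $\sqrt T$ up to logarithms [2, 8]. The inverse-square law and the preliminary offline test originate in [3]. Zhai [10] treats contexts with unbiased data from a fixed policy. The model, the algorithm and the definition of $\delta^2$ used here are from [11]. Our treatment of the confidence ellipsoids, the test, and the two bounds that do not involve $\delta$ also follows [11]. The new part is the argument in Appendix D.1.3. We do not revisit the lower bounds of [11].

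### 1.3 Notations

We write $\|v\|$ for the Euclidean norm, $\|v\|_G^2=v^\top Gv$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. Both $A\lesssim B$ and $A\in\mathcal O(B)$ mean $A\le CB$. The constant $C$ depends only on the ridge parameter $\lambda$, the noise level $R$, and the constants of Assumptions 1 and 2, including $\lambda_{\min}(\mathbb E[xx^\top])$. A bound with a zero denominator is read as $+\infty$.

## 2 Problem setup and preliminaries

**Online model.** In period $t\in[T]$ the firm sees a context $(x_t,y_t)\in\mathcal X\times\mathcal Y\subset\mathbb R^{d_1}\times\mathbb R$, drawn from a fixed distribution independently of the past. It charges $p_t$ and observes the demand

$$
D_t=\theta_*^\top a_t+\epsilon_t,\qquad a_t:=(x_t,\,y_tp_t),\qquad \theta_*=(\alpha_*,\beta_*)\in\Theta^\dagger .
$$

Given the past and the current context, $\epsilon_t$ is centered and $R$-subgaussian. Under $\theta=(\alpha,\beta)$, the expected revenue is $r_\theta(p,x,y)=p(\alpha^\top x+\beta yp)$.

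**Assumption 1.** The sets $\Theta^\dagger$ and $\mathcal X\times\mathcal Y$ are compact, and $\mathbb E[xx^\top]$ is positive definite. On these sets, $\|\alpha\|\le\alpha_{\max}$, $|\beta|\le\beta_{\max}$, $\|x\|\le x_{\max}$, $|y|\le y_{\max}$, and

$$
0<l_\alpha\le\alpha^\top x\le u_\alpha,\qquad 0<l_\beta\le-\beta y\le u_\beta .
$$

It follows that $|y|\ge y_{\min}$ for a constant $y_{\min}>0$. The optimal price $p^*_\theta(x,y)=-\alpha^\top x/(2\beta y)$ lies in $[l,u]$, where $l=l_\alpha/(2u_\beta)$ and $u=u_\alpha/(2l_\beta)$.

**Offline data model.** The log contains $N\ge1$ deterministic contexts $(\hat x_n,\hat y_n)\in\mathcal X\times\mathcal Y$ and prices $\hat p_n$, with demands

$$
\hat D_n=\theta_*'^\top\hat a_n+\hat\epsilon_n,\qquad \hat a_n:=(\hat x_n,\,\hat y_n\hat p_n),\qquad\theta_*'\in\Theta^\dagger .
$$

The $\hat\epsilon_n$ are independent, centered and $R$-subgaussian. The firm knows a bound $V\ge\|\theta_*'-\theta_*\|$. Let $\hat\Sigma=\sum_n\hat a_n\hat a_n^\top$, with blocks $\hat\Sigma_{x,x}=\sum_n\hat x_n\hat x_n^\top$ and $\hat\Sigma_{x,y}=\sum_n\hat x_n\hat y_n\hat p_n$. We abbreviate

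$$
\mu=\lambda_{\min}(\hat\Sigma),\qquad\Lambda=\lambda_{\max}(\hat\Sigma),\qquad M=V^2\vee\mu^{-1}.
$$

**Pricing policies and performance metrics.** A policy $\pi$ chooses $p_t$ from the log, the online history and the current context. With $p_t^*=p^*_{\theta_*}(x_t,y_t)$, its regret is

$$
R^\pi(T)=\mathbb E\sum_{t=1}^T\big[r_{\theta_*}(p_t^*,x_t,y_t)-r_{\theta_*}(p_t,x_t,y_t)\big].
$$

Since revenue is quadratic in the price, the $t$-th summand equals $|\beta_*y_t|(p_t-p_t^*)^2$.

## 3 Scalar price elasticity

**Assumption 2.** For a constant $c>0$, $\lambda_{\min}(\hat\Sigma_{x,x})\ge cN$. The historical prices satisfy $|\hat p_n|\le u$.

The price bound is implicit in [11], where it is used, for example, in the proofs of Lemmas 7 and 10. The historical pricing rule and its squared distance from the optimal rule are

$$
\hat p(x,y)=\hat A^\top x/y,\qquad \hat A=\hat\Sigma_{x,x}^{-1}\hat\Sigma_{x,y},\qquad \delta^2=\mathbb E\big[(\hat p(x,y)-p^*_{\theta_*}(x,y))^2\big].
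$$

### 3.1 The CO3 algorithm: upper regret bound

Fix $\lambda>0$. The online and pooled Gram matrices are $\Sigma_t=\lambda I+\sum_{s\le t}a_sa_s^\top$ and $\Sigma_{t,N}=\Sigma_t+\hat\Sigma$. The corresponding ridge estimates are

$$
\hat\theta_t=\Sigma_t^{-1}\sum_{s\le t}a_sD_s,\qquad \hat\theta_{t,N}=\Sigma_{t,N}^{-1}\Big(\sum_{s\le t}a_sD_s+\sum_{n\le N}\hat a_n\hat D_n\Big).
$$

With the radii of Appendix A, define

$$
\mathcal C_t=\big\{\theta:\ \|\theta-\hat\theta_{t,N}\|_{\Sigma_{t,N}}\le w_{t,N},\ \ \|\theta-\bar\theta_t\|\le\hat w_{t,N},\ \ \|\theta-\hat\theta_t\|_{\Sigma_t}\le w_t\big\}.
$$

The *original center* is $\bar\theta_t=\hat\theta_{t,N}$, and the *offline center* is $\bar\theta_t=\hat\theta_{0,N}$. For a function $f$ of the context, let $\|f\|_N^2=N^{-1}\sum_nf(\hat x_n,\hat y_n)^2$. Set

$$
\kappa=\frac{x_{\max}^2y_{\max}^2}{y_{\min}^2\lambda_{\min}(\mathbb E[xx^\top])}.
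$$

> **Algorithm 1: CO3 [11]**
>
> 1. *Offline test.* If $M\le T^{-1/2}$ and some $\theta\in\mathcal C_0\cap\Theta^\dagger$ satisfies $\|\hat p-p^*_\theta\|_N^2\le\kappa M$, then in every period charge the projection of $\hat p(x_t,y_t)$ onto $[l,u]$.
> 2. *Optimistic pricing.* Otherwise, in period $t$ let $(p_t,\tilde\theta_t)$ maximize $r_\theta(p,x_t,y_t)$ over $p\in[l,u]$ and $\theta\in\mathcal C_{t-1}\cap\Theta^\dagger$, and charge $p_t$. If this set is empty, charge $l$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\|\theta_*'-\theta_*\|\le V$, and let $\pi$ be Algorithm 1 with the offline center. For every $T\ge2$,*

$$
R^\pi(T)\lesssim\left[d_1\sqrt T\log T\ \wedge\ \Big(V^2T+\frac{d_1T\log T}{\mu}\Big)\ \wedge\ \frac{\Lambda V^2T\log T+d_1T\log^2T}{\mu+(N\wedge T)\delta^2}\right]+\frac1T .
$$

*If $\delta^2\le M\le T^{-1/2}$, then also $R^\pi(T)\lesssim\delta^2T+1/T$.*

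*Both conclusions hold for the original center whenever $\sqrt{\Lambda/(\lambda+\mu)}\,\|\theta_*'-\theta_*\|\le V$.*

These are the rates of [11, Theorem 1]. Our statement makes two conventions of that paper explicit.

- The term $1/T$ pays for failure of the confidence sets. The proof in [11] carries this term or a larger one. Some such term is unavoidable: under Gaussian noise, $\mathcal C_0\cap\Theta^\dagger$ is empty with positive probability even when $\delta=0$.
- The condition $\delta^2\le M\le T^{-1/2}$ is written with $\lesssim$ in [11], while the test and the proof there use the constant one. Other constants are obtained by scaling the two thresholds of the test, with no change to our proof.

The proof is in Appendix D. The next result, proved in Appendix E, shows that the original center does need an extra condition.

**Proposition 1.** *There are noiseless instances, one for each $T$, that satisfy Assumptions 1 and 2 with fixed constants and have bounded $\Lambda/\mu$, on which Algorithm 1 with the original center and $V=\|\theta_*'-\theta_*\|$ has regret $\Omega(T)$.*

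## 4 Conclusion

The inverse-square law for CO3 follows from a one-period inequality and a determinant bound. In that inequality, $\delta^2$ plays the role of the reward gap in a linear bandit. Scalar elasticity is what limits the offline data to a single poorly covered direction. We leave vector elasticity open.

## A Additional notations

Let $d=d_1+1$, $S^2=\alpha_{\max}^2+\beta_{\max}^2$ and $L^2=x_{\max}^2+y_{\max}^2u^2$. Then $\|\theta\|\le S$ on $\Theta^\dagger$ and $\|a_t\|\le L$. Put

$$
\gamma_t(k)=(R\vee1)\sqrt{2\log(kT^2)+d\log\Big(1+\frac{tL^2}{d\lambda}\Big)},\qquad \hat\gamma=R\sqrt d+R\sqrt{2\log(6T^2)},
$$

and $g_t=\lambda S/\sqrt{\lambda+\mu}+\gamma_t(6)+\hat\gamma$. The radii are

$$
w_t=\sqrt\lambda S+\gamma_t(3),\qquad w_{t,N}=\frac{\Lambda V}{\sqrt{\lambda+\Lambda}}+g_t,\qquad \hat w_{t,N}=V+\frac{g_t}{\sqrt{\lambda+\mu}} .
$$

For $R\le1$ these are exactly the radii of [11]. For $R>1$ we have restored the factor $R$ in the online noise term. The radii increase with $t$ and satisfy

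$$
w_T^2\lesssim d_1\log T,\qquad w_{T,N}^2\lesssim H:=\Lambda V^2+d_1\log T,\qquad \hat w_{T,N}^2\lesssim B:=V^2+\frac{d_1\log T}{\mu}. \tag{1}
$$

Let $\mathcal F_t$ be generated by the log and the first $t$ periods. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$, so $\mathbb E_t$ averages over the context of period $t$.

## B Technical challenges and highlights

Let $e_t=p_t-p_t^*$ and $z_t=p_t-\hat p(x_t,y_t)$. Without contexts, $\delta=|z_t-e_t|$, so

$$
\delta^2e_t^2\le2e_t^2z_t^2+2e_t^4 .
$$

Optimism bounds $e_t^2$ by the confidence width, which handles the second term. For the first, the log pins down demand at $\hat p$. A parameter error large enough to misprice by $e_t$ therefore causes a demand error of order $|e_tz_t|$ at $p_t$, up to the offline error. So both terms are controlled by squared widths.

With contexts, $\tilde\theta_t$ depends on $(x_t,y_t)$, so the two factors on the left are no longer independent. We average each factor before multiplying. We then bound $|e_t|$ by the radius of the confidence set, which is known before the context arrives.

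## C Preliminaries

We use two published concentration inequalities.

**(F1)** [1, Theorem 1 and Lemma 10]. Suppose $a_t\in\mathbb R^d$ is determined before $\epsilon_t$, $\|a_t\|\le L$, and $\epsilon_t$ is conditionally $R$-subgaussian. With probability at least $1-\zeta$, for all $t$,

$$
\Big\|\sum_{s\le t}a_s\epsilon_s\Big\|^2_{\Sigma_t^{-1}}\le R^2\Big(2\log\frac1\zeta+d\log\Big(1+\frac{tL^2}{d\lambda}\Big)\Big).
$$

**(F2)** [7]. Suppose $\hat\epsilon$ has independent, centered, $R$-subgaussian coordinates and $P\succeq0$ is deterministic. With probability at least $1-e^{-s}$,

$$
\hat\epsilon^\top P\hat\epsilon\le R^2\big(\operatorname{tr}P+2\sqrt{s\operatorname{tr}(P^2)}+2s\lambda_{\max}(P)\big).
$$

We also need a Lipschitz bound. For $\theta\in\Theta^\dagger$ and $p=p^*_\theta(x,y)$, the first-order conditions give $(\theta_*-\theta)^\top(x,2yp)=2\beta_*y\,(p-p^*_{\theta_*}(x,y))$. Hence

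$$
|p^*_\theta(x,y)-p^*_{\theta_*}(x,y)|\le(L/l_\beta)\,\|\theta-\theta_*\|. \tag{2}
$$

The following three lemmas hold under the hypotheses of Theorem 1.

**Lemma 1.** *With probability at least $1-T^{-2}$, $\theta_*\in\mathcal C_t$ for all $0\le t\le T$.*

**Lemma 2.** *For every $\Delta\in\mathbb R^d$, $(x,y)\in\mathcal X\times\mathcal Y$ and $p\in[l,u]$,*

$$
\|\Delta\|\,|p-\hat p(x,y)|\lesssim|\Delta^\top(x,yp)|+\|\Delta\|_{\hat\Sigma}/\sqrt N .
$$

**Lemma 3.** *On every sample path,*

$$
\sum_{t=1}^T\big(1\wedge\|a_t\|^2_{\Sigma_{t-1}^{-1}}\big)\lesssim d_1\log T,\qquad \sum_{t=1}^T\big(1\wedge\|a_t\|^2_{\Sigma_{t-1,N}^{-1}}\big)\lesssim\log T+\frac TN .
$$

### C.1 Proof of Lemma 1

Let $\xi_t=\sum_{s\le t}a_s\epsilon_s$, $\hat\xi=\sum_n\hat a_n\hat\epsilon_n$ and $b=\theta_*'-\theta_*$. Apply (F1) with $\zeta=1/(3T^2)$. Apply (F2) with $s=\log(6T^2)$ to $P=(\hat a_m^\top\Sigma_{0,N}^{-1}\hat a_n)_{m,n}$, which has rank at most $d$ and eigenvalues in $[0,1]$. With probability at least $1-T^{-2}$, we get $\|\hat\xi\|_{\Sigma_{0,N}^{-1}}\le\hat\gamma$ and $\|\xi_t\|_{\Sigma_t^{-1}}\le\gamma_t(3)$ for all $t$.

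The online constraint now follows from $\hat\theta_t-\theta_*=\Sigma_t^{-1}(\xi_t-\lambda\theta_*)$. For the other two constraints, write

$$
\hat\theta_{t,N}-\theta_*=\Sigma_{t,N}^{-1}\hat\Sigma b+\Sigma_{t,N}^{-1}(\xi_t+\hat\xi-\lambda\theta_*). \tag{3}
$$

We have $\Sigma_{t,N}\succeq\Sigma_t$ and $\Sigma_{t,N}\succeq\lambda I+\hat\Sigma$. So the two terms in (3) have $\Sigma_{t,N}$-norms at most $\Lambda\|b\|/\sqrt{\lambda+\Lambda}$ and $g_t$. This gives the pooled constraint.

Their Euclidean norms are therefore at most $\sqrt{\Lambda/(\lambda+\mu)}\,\|b\|$ and $g_t/\sqrt{\lambda+\mu}$. This gives the ball constraint for the original center under the stated condition. For the offline center, take $t=0$ in (3) and use $\|(\lambda I+\hat\Sigma)^{-1}\hat\Sigma b\|\le\|b\|\le V$. ∎

### C.2 Proof of Lemma 2

Write $\Delta=(\Delta_\alpha,\Delta_\beta)$, $v=\Delta_\alpha+\Delta_\beta\hat A$ and $z=p-\hat p(x,y)$. The least-squares residuals $q_n=\hat y_n\hat p_n-\hat A^\top\hat x_n$ satisfy $\sum_nq_n\hat x_n=0$. This orthogonality, also used in [11, Lemma 8], gives

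$$
\|\Delta\|_{\hat\Sigma}^2=\sum_n(v^\top\hat x_n+\Delta_\beta q_n)^2\ge\sum_n(v^\top\hat x_n)^2\ge cN\|v\|^2 .
$$

The special case $\Delta=(0,1)$ shows $\|\hat A\|^2\le y_{\max}^2u^2/c$. Hence $|z|\lesssim1$ and $\|\Delta\|\lesssim\|v\|+|\Delta_\beta|$. Since $\Delta^\top(x,yp)=v^\top x+\Delta_\beta yz$,

$$
\|\Delta\||z|\lesssim\|v\|+|\Delta_\beta z|\lesssim\|v\|+|\Delta^\top(x,yp)|.
$$

Substituting $\|v\|\le\|\Delta\|_{\hat\Sigma}/\sqrt{cN}$ proves the lemma. ∎

### C.3 Proof of Lemma 3

Let $G_t$ be $\Sigma_t$ or $\Sigma_{t,N}$. Let $G_0$ have eigenvalues $\lambda\le m_1\le\dots\le m_d$ and orthonormal eigenvectors $v_i$. Use $1\wedge s\le2\log(1+s)$ and $\det G_t=(1+\|a_t\|^2_{G_{t-1}^{-1}})\det G_{t-1}$, and then Hadamard's inequality in the basis $(v_i)$:

$$
\sum_t\big(1\wedge\|a_t\|^2_{G_{t-1}^{-1}}\big)\le2\log\frac{\det G_T}{\det G_0}\le2\sum_{i=1}^d\log\Big(1+\frac{\sum_t(v_i^\top a_t)^2}{m_i}\Big).
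$$

Each logarithm on the right is at most $\log(1+TL^2/\lambda)$, which proves the first bound. In the pooled case, Cauchy interlacing gives $m_2\ge\lambda_{\min}(\hat\Sigma_{x,x})\ge cN$. The logarithms with $i\ge2$ then sum to at most $TL^2/(cN)$, which proves the second. ∎

## D Proof of Theorem 1

Let $e_t=p_t-p_t^*$ and $\mathcal G_t=\{\theta_*\in\mathcal C_s\text{ for all }s<t\}\in\mathcal F_{t-1}$. By Lemma 1,

$$
R^\pi(T)\lesssim Q+1/T,\qquad Q:=\sum_{t=1}^T\mathbb E[\mathbf 1_{\mathcal G_t}e_t^2].
$$

We will show that

$$
Q\lesssim d_1\sqrt T\log T,\qquad Q\lesssim TB,\qquad \delta^2Q\lesssim H\,(\log T+T/N). \tag{4}
$$

The first two bounds are the first two terms of the theorem. The second also gives $\mu Q\lesssim HT$. Adding $N\wedge T$ times the third yields $(\mu+(N\wedge T)\delta^2)\,Q\lesssim HT\log T$, which is the last term.

Split $Q=Q_{\rm off}+Q_{\rm opt}$ according to whether the offline test passes or fails. The next lemma is proved in Appendix D.1.

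**Lemma 4.** *$Q_{\rm opt}$ satisfies the three bounds in (4).*

Projection onto $[l,u]$ does not increase the distance to $p_t^*$, so $Q_{\rm off}\le T\delta^2$. The function $f=\hat p-p^*_{\theta_*}$ has the form $v^\top x/y$, with $v=\hat A+\alpha_*/(2\beta_*)$. Both $\delta^2$ and $\|f\|_N^2$ are thus at most $x_{\max}^2\|v\|^2/y_{\min}^2$. They are at least $\lambda_{\min}(\mathbb E[xx^\top])\|v\|^2/y_{\max}^2$ and $c\|v\|^2/y_{\max}^2$, respectively. Hence

$$
\delta^2\lesssim\|\hat p-p^*_{\theta_*}\|_N^2\le\kappa\delta^2. \tag{5}
$$

**A small $\delta$ makes the test pass.** Suppose $\delta^2\le M\le T^{-1/2}$. By (5), $\theta_*$ passes the test whenever $\theta_*\in\mathcal C_0$. So $Q_{\rm opt}=0$ and $Q\le T\delta^2$, which is the second conclusion of the theorem.

**Passing the test forces a small $\delta$.** If $Q_{\rm off}>0$, there is an outcome on which $\theta_*\in\mathcal C_0$ and some $\theta\in\mathcal C_0\cap\Theta^\dagger$ passes the test. By (5), (2) and (1),

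$$
\delta\lesssim\|\hat p-p^*_\theta\|_N+\|\theta-\theta_*\|\lesssim\sqrt M+\hat w_{0,N}\lesssim\sqrt B .
$$

The test also requires $M\le T^{-1/2}$, so $B\lesssim d_1\log T/\sqrt T$. Therefore

$$
Q_{\rm off}\lesssim TB\lesssim d_1\sqrt T\log T,\qquad \delta^2Q_{\rm off}\lesssim TB^2\lesssim d_1^2\log^2T\lesssim H\log T .
$$

The last step uses $d_1\le x_{\max}^2/c$, obtained by taking the trace in Assumption 2. This is the only place where we absorb a factor $d_1$ into a constant. The constants in [11] also depend on $x_{\max}^2/c$.

Thus $Q_{\rm off}$ satisfies (4), and Lemma 4 completes the proof. ∎

### D.1 Proof of Lemma 4

Let $\mathcal E_t=\mathcal G_t\cap\{\text{the test fails}\}\in\mathcal F_{t-1}$, so that $Q_{\rm opt}=\sum_t\mathbb E[\mathbf 1_{\mathcal E_t}e_t^2]$. On $\mathcal E_t$, define the set of possible errors, its radius, and its width at $a_t$:

$$
\mathcal K_t=(\mathcal C_{t-1}\cap\Theta^\dagger)-\theta_*,\qquad \sigma_t=\max_{\Delta\in\mathcal K_t}\|\Delta\|,\qquad W_t=\max_{\Delta\in\mathcal K_t}|\Delta^\top a_t| .
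$$

Set $\sigma_t=W_t=0$ outside $\mathcal E_t$. The radius $\sigma_t$ is $\mathcal F_{t-1}$-measurable.

Every $\Delta\in\mathcal K_t$ is a difference of two points of $\mathcal C_{t-1}\cap\Theta^\dagger$, so

$$
\|\Delta\|\le2(S\wedge\hat w_{T,N}),\qquad\|\Delta\|_{\Sigma_{t-1}}\le2w_T,\qquad\|\Delta\|_{\hat\Sigma}\le\|\Delta\|_{\Sigma_{t-1,N}}\le2w_{T,N}. \tag{6}
$$

By Cauchy–Schwarz, $W_t$ is at most each of $2SL$, $2w_T\|a_t\|_{\Sigma_{t-1}^{-1}}$ and $2w_{T,N}\|a_t\|_{\Sigma_{t-1,N}^{-1}}$. Lemma 3 and (1) then give, on every sample path,

$$
\sum_tW_t^2\lesssim d_1^2\log^2T,\qquad\sum_tW_t^2\lesssim H\,(\log T+T/N). \tag{7}
$$

On $\mathcal E_t$, the pricing error obeys two bounds:

$$
|e_t|\lesssim\sigma_t,\qquad e_t^2\lesssim W_t. \tag{8}
$$

The first is (2), because $p_t=p^*_{\tilde\theta_t}(x_t,y_t)$. The second follows from optimism. Suppressing the context,

$$
l_\beta e_t^2\le r_{\theta_*}(p_t^*)-r_{\theta_*}(p_t)\le r_{\tilde\theta_t}(p_t)-r_{\theta_*}(p_t)=p_t(\tilde\theta_t-\theta_*)^\top a_t\le uW_t .
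$$

#### D.1.1 Regret is $\mathcal O(d_1\sqrt T\log T)$

By (8), Cauchy–Schwarz and (7),

$$
Q_{\rm opt}\lesssim\mathbb E\sum_tW_t\le\mathbb E\Big(T\sum_tW_t^2\Big)^{1/2}\lesssim d_1\sqrt T\log T .
$$

#### D.1.2 Regret is $\mathcal O(TB)$

By (8), (6) and (1), $Q_{\rm opt}\lesssim\mathbb E\sum_t\sigma_t^2\le4T\hat w_{T,N}^2\lesssim TB$.

#### D.1.3 Regret is $\mathcal O\big(H(\log T+T/N)/\delta^2\big)$

Work on $\mathcal E_t$, and let $z_t=p_t-\hat p(x_t,y_t)$ and $\rho_t=\mathbb E_t[e_t^2]$. Apply Lemma 2 to a longest vector of $\mathcal K_t$. With (6) and (1), this gives

$$
\sigma_t^2z_t^2\lesssim W_t^2+H/N. \tag{9}
$$

The difference $z_t-e_t=p_t^*-\hat p(x_t,y_t)$ is a fixed function of the current context, which is independent of $\mathcal F_{t-1}$. Hence

$$
\delta^2=\mathbb E_t[(z_t-e_t)^2]\le2\,\mathbb E_t[z_t^2]+2\rho_t .
$$

Multiply by $\rho_t$. We have $\rho_t\lesssim\sigma_t^2$ by (8), since $\sigma_t$ is $\mathcal F_{t-1}$-measurable, and $\rho_t^2\le\mathbb E_t[e_t^4]$ by Jensen's inequality. Therefore

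$$
\delta^2\rho_t\;\lesssim\;\mathbb E_t[\sigma_t^2z_t^2+e_t^4]\;\lesssim\;\mathbb E_t[W_t^2]+H/N,
$$

where the last step uses (9) and (8). Take expectations over $\mathcal E_t$, sum over $t$, and apply (7):

$$
\delta^2Q_{\rm opt}\lesssim\mathbb E\sum_tW_t^2+\frac{HT}N\lesssim H\Big(\log T+\frac TN\Big). \qquad∎
$$

## E Proof of Proposition 1

This appendix is not used in the proof of Theorem 1. The proof of [11, Lemma 5] bounds $\|\Sigma_{t,N}^{-1}\hat\Sigma b\|$ by $\|\Sigma_{0,N}^{-1}\hat\Sigma b\|$, where $b=\theta_*'-\theta_*$. For matrices that do not commute, this does not follow from $\Sigma_{t,N}\succeq\Sigma_{0,N}$. The following instance exploits the gap.

Take $x=y=1$, zero noise and $\Theta^\dagger=[1,3]\times[-2,-\tfrac12]$, so that $[l,u]=[\tfrac14,3]$. Let

$$
\theta_*=(2,-1),\qquad\theta_*'=\theta_*+(V,0),\qquad V=0.1 .
$$

The optimal price is $1$, and the regret is $\sum_t(p_t-1)^2$. The log has $T$ observations at price $1$ and $T$ at price $1.1$. Assumption 2 holds with $c=1$, and both eigenvalues of $\hat\Sigma$ are fixed positive multiples of $T$. Thus $\hat w_{t,N}=V+o(1)$, where every $o(1)$ is uniform in $t\le T$. For large $T$ the test fails, because $V^2>T^{-1/2}$.

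Suppose that $\sum_t(p_t-1)^2=o(T)$ along some sequence of horizons and trajectories. Write $\phi(p)=(1,p)$ and $m_t=\hat\theta_{t,N}-\theta_*$. Cauchy–Schwarz gives $\sum_t|p_t-1|=o(T)$, so

$$
\Sigma_{t,N}/T=(1+t/T)\,\phi(1)\phi(1)^\top+\phi(1.1)\phi(1.1)^\top+o(1).
$$

By (3), $\Sigma_{t,N}m_t/T=V\phi(1)+V\phi(1.1)+o(1)$. The matrices $\Sigma_{t,N}/T$ are uniformly positive definite, so $m_t$ is bounded. Comparing coefficients in the basis $\phi(1),\phi(1.1)$ gives

$$
\phi(1)^\top m_t=\frac V{1+t/T}+o(1),\qquad\phi(1.1)^\top m_t=V+o(1).
$$

Now $\phi(2)=10\phi(1.1)-9\phi(1)$ and $\phi(2)^\top\theta_*=0$. For $t\ge T/2$ it follows that $\phi(2)^\top\hat\theta_{t,N}\ge4V-o(1)$. Since $\|\phi(2)\|=\sqrt5$, every $\theta\in\Theta^\dagger$ in the ball around $\hat\theta_{t,N}$ satisfies, for large $T$,

$$
\alpha+2\beta\ge(4-\sqrt5)V-o(1)\ge V,\qquad\text{and so}\qquad p^*_\theta-1=\frac{\alpha+2\beta}{-2\beta}\ge\frac V4 .
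$$

The algorithm charges either such a price or the fallback $l=\tfrac14$. Hence $|p_{t+1}-1|\ge V/4$ for all $T/2\le t<T$, which contradicts $\sum_t(p_t-1)^2=o(T)$. ∎
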